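# Data-driven Output Model Matching by Static State Feedback: Necessary and Sufficient Conditions and Their Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reference control seeks a feedback under which a system behaves like a given model. This paper studies the case where only the outputs must agree, the controller is a static state feedback, and the system is known through noise-free input, state and output data. We give necessary and sufficient conditions for exact matching, with and without guaranteed stability, assuming neither persistency of excitation nor invertibility. Deciding whether matching is possible is NP-complete. With guaranteed stability, it is complete for the existential theory of the reals. Both results hold already for a known system and a diagonal model, which settles the complexity of the classical problem of exact model matching by static state feedback. In contrast, both problems are decidable in polynomial time when the model is the inverse of a polynomial matrix with nonsingular leading coefficient.

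**Index Terms.** Data-driven control, model reference control, data informativity, exact model matching, computational complexity.

## I. Introduction

The desired response of an aircraft or a process is often written down as a reference model. Model reference control (MRC) then looks for a feedback $u=Kx+Lr$ that reproduces it. If the system is unknown, the gains must come from data. Breschi et al. [1] computed them from persistently exciting data. Wang, Baldi and van Waarde [2] used the informativity framework [3] to determine exactly which data suffice. In the noise-free case their answer is a set of linear equations. Adaptive and robust versions followed [4], [5].

In these works the whole state must follow the model, so the model must share the order and coordinates of the system. Specifications usually concern outputs instead. Matching only the transfer matrix is the classical problem of *exact model matching*. For a known system, it was treated for nonsingular $L$ in 1972 [6], [7], and for dynamic compensators in [8]; see also [9].

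The difficult case has more inputs than references, because spare inputs can store past references in the state of the system. Heymann [10] and Loiseau [11] described the controllability indices and the structures at infinity that such *nonregular* feedback can produce. Kučera [12] gave an existence criterion for nonregular stable matching. Searches over integer lists appear in the related decoupling problem [13], [14], where the transfer matrix is not prescribed. To our knowledge, neither the informative data nor the complexity of the general matching problem have been determined.

This paper answers both questions for noise-free data and static state feedback. Its contributions are as follows.

- We characterize informativity for output MRC by linear equations and a rank condition, indexed by a list of integers (Theorem 1). The test takes randomized polynomial time if the number of references or of redundant inputs is bounded (Corollary 1).
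- We prove that the general problem is NP-complete, even for parallel delay lines and a diagonal model (Theorem 2). Unless $\mathrm P=\mathrm{NP}$, the test of [2] therefore has no polynomial-time counterpart for outputs.
- We characterize informativity with guaranteed stability (Theorem 3). This problem is $\exists\mathbb R$-complete, even with two redundant inputs and a model made of pure delays (Theorem 4). The proof embeds static *output* feedback stabilization, recently shown to be hard [15]–[17], into matching by *state* feedback.
- For models $D(z)^{-1}$, where the polynomial matrix $D$ has a nonsingular leading coefficient, we give polynomial-time conditions for both problems (Theorem 5).

Section II collects known results. Sections III and IV treat informativity and its complexity, and Section V adds stability. Section VI covers the tractable models, Section VII gives examples, and Section VIII concludes.

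## II. Preliminaries

### A. Notation

The unit delay is $\sigma=z^{-1}$. A *delay line* of length $\ell\ge0$ with input $w$ has the states, or *cells*, $\sigma w,\dots,\sigma^\ell w$. A polynomial is *Schur* if its roots lie in the open unit disc, and *Hurwitz* if they lie in the open left half-plane. The same terms apply to a matrix through its characteristic polynomial. We set $\deg0=-\infty$. For $\alpha,\beta\in\mathbb R^2$, we write $[\alpha,\beta]=\alpha_1\beta_2-\alpha_2\beta_1$.

### B. Linear systems and polynomials

**Lemma 1** (Brunovský form, [18], [20, Ch. XII]). State feedback and changes of state and input coordinates transform any pair $(A,B)$ with $m$ inputs into $m$ delay lines and a separate autonomous system. The latter is absent if the pair is controllable, and is Schur if the pair is stabilizable.

**Lemma 2** (Predictable degrees, [19]). Fix integers $\delta_1,\dots,\delta_p$, and let $\rho(h)=\min_i(\delta_i-\deg h_i)$ for $h\in\mathbb R[\sigma]^{1\times p}$. The polynomial vectors in any subspace of $\mathbb R(\sigma)^{1\times p}$ have an $\mathbb R[\sigma]$-basis $g_1,g_2,\dots$ such that, for all polynomials $\alpha_j$,
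$$\rho\Big(\sum_j\alpha_jg_j\Big)=\min_j\big(\rho(g_j)-\deg\alpha_j\big).$$

**Lemma 3** (Hermite–Biehler, [20, Ch. XV]). A real polynomial $\phi_0(s^2)+s\phi_1(s^2)$ of degree $2M$ is Hurwitz if and only if $\phi_0$ has $M$ simple negative roots and $\phi_1/\phi_0'>0$ at each of them.

### C. Complexity

All problem instances have rational entries. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$. It contains NP. We use three known facts.

1. Deciding whether a graph has a clique of a given size is NP-complete [21].
2. For a single-output triple $(A,B,C)$, deciding whether some $A+BFC$ is Hurwitz is NP-hard [16, Thm. 1]; see also [15].
3. Let $\chi$ be an alternating map from triples of distinct indices to $\{\pm1\}$. It is *realizable* if there are points $\pi_i\in\mathbb R^2$ with $\chi(i,j,l)[\pi_j-\pi_i,\pi_l-\pi_i]>0$ for all triples. Deciding realizability is $\exists\mathbb R$-complete [22], [23].

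## III. Data Informativity for Output MRC

Consider an unknown system and a given reference model,
$$x(t+1)=A_{\rm s}x(t)+B_{\rm s}u(t),\qquad y(t)=C_{\rm s}x(t),\tag{1}$$
$$\xi(t+1)=A_{\rm m}\xi(t)+B_{\rm m}r(t),\qquad y_{\rm m}(t)=C_{\rm m}\xi(t),\tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\xi\in\mathbb R^{n_{\rm m}}$ and $r\in\mathbb R^p$. Their transfer matrices are $H_{\rm s}$ and $H_{\rm m}$. Throughout, $A_{\rm m}$ is Schur, $(C_{\rm m},A_{\rm m})$ is observable, and $H_{\rm m}\ne0$. We call $k=m-\operatorname{rank}H_{\rm s}$ the number of *redundant inputs*.

The matrices $U_-,X_-,X_+,Y_-$ collect $T$ samples of $u(t),x(t),x(t+1),y(t)$ from one or more experiments. Define
$$\Sigma=\{(A,B,C)\mid X_+=AX_-+BU_-,\ Y_-=CX_-\},\qquad \mathcal D=\operatorname{im}\begin{bmatrix}X_-\\U_-\end{bmatrix}.$$

**Definition 1.** The data are *informative for output MRC* if there exist $K$ and $L$ such that
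$$C(zI-A-BK)^{-1}BL=H_{\rm m}(z)\quad\text{for all }(A,B,C)\in\Sigma.\tag{3}$$

If $C=C_{\rm m}=I$ and $(A_{\rm m},B_{\rm m})$ is controllable, the equality in (3) becomes the matching conditions $A+BK=A_{\rm m}$, $BL=B_{\rm m}$ of [2].

**Lemma 4.** The gains $K,L$ satisfy (3) if and only if every closed-loop trajectory of (1), (2) starting from rest has $y=y_{\rm m}$ and $(x,u)\in\mathcal D$ at all times.

*Proof.* Sufficiency holds because all systems in $\Sigma$ agree on $\mathcal D$. For necessity, (3) gives $y=y_{\rm m}$ and $C_{\rm s}\ne0$. Suppose a trajectory first leaves $\mathcal D$ at time $t$. Take a linear form $\eta$ that vanishes on $\mathcal D$ with $\eta(x(t),u(t))=1$, and a vector $\theta$ with $C_{\rm s}\theta\ne0$. The system $[A\ B]=[A_{\rm s}\ B_{\rm s}]+\theta\eta$, $C=C_{\rm s}$ lies in $\Sigma$. Its closed-loop output at time $t+1$ differs by $C_{\rm s}\theta$, contradicting (3). ∎

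Let $d=(d_1,\dots,d_p)$ be a list of nonnegative integers with sum $|d|$. Index the unit vectors of $\mathbb R^{|d|+p}$ by the pairs $(i,t)$ with $0\le t\le d_i$. Let $J$ map vector $(i,t)$ to vector $(i,t+1)$, and vector $(i,d_i)$ to zero. Let $E$ have the vectors $(i,0)$ as its columns.

**Theorem 1.** The data are informative for output MRC if and only if, for some list with $|d|\le n$, the linear equations
$$\begin{aligned}X_-VE&=0,& X_+V&=X_-VJ,& Y_-V&=C_{\rm m}\Xi,\\ \Xi E&=0,& A_{\rm m}\Xi+B_{\rm m}R&=\Xi J\end{aligned}\tag{4}$$
have a solution $(V,R,\Xi)$ with
$$\operatorname{rank}\begin{bmatrix}X_-V\\R\end{bmatrix}=|d|+p.\tag{5}$$
In that case (3) holds for every solution $K,L$ of
$$KX_-V+LR=U_-V.\tag{6}$$

*Proof.* (Sufficiency): Equation (6) is solvable by (5). For each $(A,B,C)\in\Sigma$,
$$(A+BK)X_-V+BLR=X_-VJ,\qquad CX_-V=C_{\rm m}\Xi.$$
Hence the columns $(i,0),\dots,(i,d_i)$ describe trajectories of the closed loop and of the model. Both start and end at rest, and they share their reference and output. The $z$-transforms of these $p$ references are the columns of
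$$\hat R(z)=\sum_{t\ge0}z^{-t}RJ^tE.$$
The matrix $\hat R(\infty)=RE$ is nonsingular by (5) and $X_-VE=0$. The two transfer matrices agree after multiplication by the nonsingular $\hat R$, so they are equal.

(Necessity): Apply Lemma 1 to the reachable part of $(A_{\rm s}+B_{\rm s}K,B_{\rm s}L)$, and let $d_i$ be the lengths of the lines. An impulse into line $i$ gives a closed-loop trajectory $(x_{i,t},u_{i,t},r_{i,t})$ that starts at rest and vanishes for $t>d_i$. The states $x_{i,t}$ with $1\le t\le d_i$ are independent, and the $r_{i,0}$ form a basis of $\mathbb R^p$.

By Lemma 4, $(x_{i,t},u_{i,t})=(X_-v_{i,t},U_-v_{i,t})$ for some $v_{i,t}$. The model produces the same output under the same reference. By observability, its state $\xi_{i,t}$ also vanishes for $t>d_i$. The matrices with columns $v_{i,t}$, $r_{i,t}$ and $\xi_{i,t}$ satisfy (4)–(6). ∎

A dual test is useful when $k$ is small. A *matched loop* is a finitely supported trajectory of (1), (2) that starts at rest and always has $(x,u)\in\mathcal D$ and $y=y_{\rm m}$. Matched loops depend only on the data and the model, and they can be added and delayed. Hence the joint states $\omega=(x,\xi)$ that they visit form a subspace $\Omega$, and so do the visited triples $(\omega,u,r)$. Parametrizing these triples gives the *loop system*
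$$\omega(t+1)=\tilde A\omega(t)+\tilde Bw(t),\qquad (u,r)=\tilde F\omega+\tilde Gw,\tag{7}$$
where $\omega\in\Omega$, $w\in\mathbb R^{\tilde m}$ and $\tilde G$ is injective.

Every matched loop is a trajectory of (7), so (7) is controllable. Its finite trajectories from rest are therefore exactly the initial segments of matched loops. Loops supported in $[0,2(n+n_{\rm m})]$ already visit all triples, so Gaussian elimination computes (7) in polynomial time. The transfer matrix from $w$ to $(u,r)$ has full column rank and is annihilated by $[H_{\rm s}\ \ {-H_{\rm m}}]$. Thus $\tilde m\le p+k$.

**Lemma 5.** The data are informative for output MRC if and only if $\tilde m\ge p$ and there exist integers $0\le\rho_j\le\dim\Omega$ and linear forms $h_{j,s}(\omega,w)$, for $1\le j\le\tilde m-p$ and $0\le s\le\rho_j$, such that:

- (i) for $s\ge1$, $h_{j,s}$ depends only on $\omega$, and $h_{j,s}(\tilde A\omega+\tilde Bw)=h_{j,s-1}(\omega,w)$;
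- (ii) if $x=0$ and all $h_{j,s}$ with $s\ge1$ vanish, then $\omega=0$;
- (iii) if $\omega=0$, $r=0$ and all $h_{j,0}$ vanish, then $w=0$.

*Proof.* (Sufficiency): By (iii), for each $\omega$ and each value of $r$ there is a unique $w$ that produces this value and makes all $h_{j,0}$ vanish. Run (7) from rest with this input. By (i), all forms remain zero. By (ii), $\omega$ is then a linear function of $x$. Hence $u=Kx+Lr$ for fixed $K,L$, and Lemma 4 applies.

(Necessity): Let $\mathcal M$ be the reachable subspace of the closed loop and the model together. Every trajectory from rest can be steered back to rest, so Lemma 4 gives $\mathcal M\subseteq\Omega$. On these trajectories $w=F\omega+Gr$ for some linear maps $F$ and $G$, with $G$ injective.

Write a general input as $w=F\omega+Gr'+G'w'$, with $[G\ G']$ nonsingular. Then $\Omega/\mathcal M$ is a controllable system with the $\tilde m-p$ inputs $w'$. In its Brunovský form, let $h_{j,0}$ be the input of line $j$ and $h_{j,s}$ its cells. This gives (i) and (iii). For (ii), a state $(0,\xi)\in\mathcal M$ produces zero output under $r=0$, so $\xi=0$ by observability. ∎

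**Corollary 1.** Deciding informativity for output MRC is in NP. A randomized algorithm with one-sided error decides it, and finds gains, in time $(n+n_{\rm m}+1)^{\min(p,k)}$ times a polynomial in the input size.

*Proof.* Fix $d$ and a rational basis of the solutions of (4). The maximal minors in (5) are polynomials of degree at most $n+p$ in the basis coefficients. If one is not identically zero, it is nonzero for at least half of the coefficient vectors with entries in $\{1,\dots,2(n+p)\}$ [24]. This gives a short certificate and a randomized test for each of at most $(n+1)^p$ lists.

In Lemma 5, (i) is linear and (ii), (iii) are rank conditions. The same argument applies there, with at most $(n+n_{\rm m}+1)^k$ lists. Use the test with fewer lists. ∎

## IV. Complexity of Output MRC

For a controllable system, apply unit impulses to the successive inputs, $n+1$ steps apart, with $n$ zero samples before and after. This input is persistently exciting of order $n+1$, so $\Sigma$ is a singleton [25]. The data have polynomial size. It therefore suffices to prove hardness for known controllable systems.

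**Theorem 2.** Deciding informativity for output MRC is NP-complete. It is strongly NP-hard even if the data determine the system, the system consists of parallel delay lines, and
$$H_{\rm m}(z)=\operatorname{diag}\Big(\frac{a_iz-1}{z^{\delta_i}}\Big)$$
with integers $a_i,\delta_i\ge2$.

*Proof.* Membership is Corollary 1. Consider a graph with vertices $1,\dots,\nu$ and $q$ edges, and a clique size $2\le\kappa\le\nu$. We may assume $N:=q-\binom\kappa2\ge0$. Put $b=q+N+1$.

Call $a_i$ the *color* and $\delta_i$ the *deadline* of channel $i$. Using the colors $2,3,\dots$, create the following channels.

1. For each edge $\{v,v'\}$ with $v<v'$, take a new color. Give it $v+1$ channels with deadline $b+v$ and $v'-v$ channels with deadline $b+v'$.
2. Take $N+1$ further colors. Give each of them one channel for every deadline $b+1,\dots,b+\nu$.
3. Add *filler* channels with distinct new colors and deadline $b+\nu+1$, until the number of channels is
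$$p=N-\kappa+\sum_{j=1}^{\nu+1}(b+j).\tag{8}$$

The first two steps use $b$ colors and at most $(\nu+1)b\le p$ channels.

The system has a line of length $\delta_i-1$ from $u_i$ to $y_i$ for each channel. It also has $\nu+1$ *long* lines of length $b+\nu+1$ and $N$ *short* lines of length one. These have their own inputs and do not affect the output. All dimensions and entries of the instance are polynomially bounded.

Matching means that $u_i=(a_i-\sigma)r_i$ for each channel. Identify a signal with its transfer row from $r$, and define
$$\mathcal W=\operatorname{span}\{\sigma^sr_i\mid1\le s\le\delta_i\},\qquad \mathcal U=\operatorname{span}\{\sigma^s(a_i-\sigma)r_i\mid1\le s<\delta_i\},$$
with $i$ ranging over all channels. Under matching, the cells of the $p$ output lines span $\mathcal U$. Moreover, $\mathcal U$ is the kernel of the surjection
$$\operatorname{ev}:\mathcal W\to\mathbb R^p,\qquad f\mapsto\big(f_i(a_i)\big)_{i=1}^p.$$
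We show that matching is possible if and only if the graph has a clique of size $\kappa$.

(Sufficiency): Let $S$ be such a clique. Put $\rho_j=b+j-1$ if $j-1\in S$, and $\rho_j=b+j$ otherwise, for $1\le j\le\nu+1$. By (8), $\sum_j\rho_j=p-N$.

For each of the $N$ edges not contained in $S$, assign one of its channels with the earlier deadline to a short line of its own. For each of the first $b$ colors, order the remaining channels by deadline and assign the $j$th to long line $j$. Each long line has now received at most $b$ channels. Add fillers until line $j$ has exactly $\rho_j$. The set $I_j$ of its channels has distinct colors, and $\delta_i\ge\rho_j$ for all $i\in I_j$.

Feed each long or short line with the sum of its assigned references, and set $u_i=(a_i-\sigma)r_i$. The first $\rho_j$ cells of long line $j$ lie in $\mathcal W$. Their evaluations are supported on $I_j$, where they form the nonsingular Vandermonde matrix $(a_i^s)$. Together with the short lines and $\mathcal U$, these cells therefore span $\mathcal W$. Each $\sigma r_i$ is thus a fixed linear function of the state, so a static feedback generates these inputs.

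(Necessity): Suppose $K,L$ achieve matching, and let $X(\sigma)$ be the transfer matrix from $r$ to $x$. Since
$$X/\sigma=(A_{\rm s}+B_{\rm s}K)X+B_{\rm s}L,$$
the real span of the rows of $X$ is invariant under $f\mapsto f/\sigma-(f/\sigma)(0)$. This span contains each $y_i=\sigma^{\delta_i-1}(a_i-\sigma)r_i$, so it contains $\mathcal W$.

Choose an $\mathbb R(\sigma)$-subspace $\mathcal V$ of dimension $\nu+1$ that contains the inputs of the long lines. All cells except those of the $N$ short lines lie in $\mathcal U+\mathcal V$. Since $\mathcal U\subseteq\mathcal W$, the space $\mathcal P=\operatorname{ev}(\mathcal W\cap\mathcal V)$ has codimension at most $N$.

Take the basis $g_j$ of Lemma 2 for $\mathcal V$, and put $\rho_j=\max(\rho(g_j),0)\le b+\nu+1$. The vectors $\sigma^sg_j$ with $1\le s\le\rho_j$ span $\mathcal W\cap\mathcal V$. Let $\mu_v$ count the indices $j$ with $\rho_j\le b+v$. Then
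$$p-N\le\sum_j\rho_j\le(\nu+1)(b+\nu+1)-\sum_{v=1}^\nu\mu_v .$$
By (8), this gives
$$\sum_{v=1}^\nu(\mu_v-v)\le\kappa.\tag{9}$$

Let $I(a,v)$ be the set of channels with color $a$ and deadline at most $b+v$. On these coordinates, $\operatorname{ev}(\sigma^sg_j)$ is $a^s$ times a vector independent of $s$. That vector is zero if $\rho_j>b+v$. So the projection of $\mathcal P$ onto $I(a,v)$ has dimension at most $\mu_v$. Different colors occupy disjoint coordinates. Hence, for any choice of a vertex $v_a$ for each color,
$$\sum_a\max\big(|I(a,v_a)|-\mu_{v_a},0\big)\le N.\tag{10}$$

Applying (10) to the $N+1$ colors of step 2 gives $\mu_v\ge v$ for all $v$. By (9), the set $S=\{v\mid\mu_v>v\}$ has at most $\kappa$ elements. An edge with an endpoint $v\notin S$ contributes one to (10) when $v_a=v$, since $|I(a,v)|=v+1$. So at least $q-N=\binom\kappa2$ edges lie inside $S$, and $S$ is a clique of size $\kappa$. ∎

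## V. Adding Stability Guarantees

A stable transfer matrix can hide unstable closed-loop modes. This motivates a stronger notion.

**Definition 2.** The data are *informative for output MRC with guaranteed stability* if there exist $K,L$ such that (3) holds and $A+BK$ is Schur for all $(A,B,C)\in\Sigma$.

By [3, Thm. 16], $K$ stabilizes all systems in $\Sigma$ if and only if $K=U_-V_0$, where
$$X_-V_0=I\quad\text{and}\quad X_+V_0\text{ is Schur}.\tag{11}$$
Such a $V_0$ exists exactly when $X_-$ has full row rank and $(X_+X_-^\dagger,\,X_+(I-X_-^\dagger X_-))$ is stabilizable, with $X_-^\dagger$ any right inverse. This can be checked in polynomial time.

**Theorem 3.** The data are informative for output MRC with guaranteed stability if and only if (11) is solvable and, for some list $d$, (4)–(5) have a solution for which $z^{|d|}\det\hat R(z)$ is Schur.

*Proof.* Consider any solution of (4)–(6). The columns $x_{i,t}$ of $X_-V$ with $t\ge1$ form a basis of $\mathcal R=\operatorname{im}X_-V$. Let $F$ map them to the corresponding columns of $R$, and put $A_F=A_{\rm s}+B_{\rm s}(K+LF)$. By (4), $A_F$ maps $\mathcal R$ into itself and is nilpotent there. Also, $\mathcal R$ is the reachable subspace of the closed loop, and
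$$\hat R(z)=\big(I+F(zI-A_F)^{-1}B_{\rm s}L\big)RE.$$
Taking determinants gives
$$z^{|d|}\det\hat R(z)=\det(RE)\,\det\big(zI-(A_{\rm s}+B_{\rm s}K)|_{\mathcal R}\big).\tag{12}$$

(Sufficiency): Let $K_0=U_-V_0$, and let the columns of $G_0$ span $\{u\mid(0,u)\in\mathcal D\}$. By (6), $\operatorname{im}L\subseteq\operatorname{im}G_0$ and $(x,Kx)\in\mathcal D$ for $x\in\mathcal R$. So $K$ agrees on $\mathcal R$ with some $K_1=K_0+G_0F_1$.

The pair $(A_{\rm s}+B_{\rm s}K_1,B_{\rm s}G_0)$ is stabilizable, and so is the pair it induces on $\mathbb R^n/\mathcal R$. Stabilize the latter with a gain $F_2$ that vanishes on $\mathcal R$. Then $K_1+G_0F_2$ still satisfies (6), and it stabilizes (1) by (12). Its graph lies in $\mathcal D$, so all systems in $\Sigma$ have the same closed-loop matrix.

(Necessity): Condition (11) follows from [3, Thm. 16]. The solution constructed in Theorem 1 satisfies (6) with the given gains, so (12) is Schur. ∎

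To determine the complexity of this condition, we first embed static output feedback into it. Given $(A_0,B_0,C_0)$ with $k$ inputs, let the columns of $E_0$ form a basis of $\ker C_0$. Writing $^+$ for the next value, consider
$$\begin{gathered}y_1^+=u_1,\qquad \theta^+=u_2,\quad y_2^+=\theta,\qquad y_3^+=u_3,\\ v_1^+=u_4,\quad v_2^+=v_1,\quad v_3^+=v_2,\\ \zeta^+=A_0\zeta+B_0v_3+E_0y_1+y_2,\end{gathered}\tag{13}$$
with $u_3,u_4\in\mathbb R^k$ and output $(y_1,y_2,y_3)$. This system is controllable by the Hautus test and has $k$ redundant inputs.

**Lemma 6.** A stabilizing static state feedback matches (13) to $H_{\rm m}=\operatorname{diag}(z^{-1}I,z^{-2}I,z^{-4}I)$ if and only if $A_0+B_0FC_0$ is Schur for some $F$.

*Proof.* (Sufficiency): Take
$$u_1=r_1,\quad u_2=r_2,\quad u_3=v_3-FC_0\zeta,\quad u_4(t)=r_3(t)+FC_0\zeta(t+3).$$
The only term of $\zeta(t+3)$ not determined by the state and reference at time $t$ is $E_0r_1(t+1)$. Since $C_0E_0=0$, this is a static feedback. It gives $u_3(t+3)=r_3(t)$ from every initial state, so matching holds. If $r=0$, then $\zeta^+=(A_0+B_0FC_0)\zeta$ for $t\ge3$, and all states tend to zero.

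(Necessity): From rest, matching forces $u_1=r_1$, $u_2=r_2$ and $u_3=\sigma^3r_3$. The law for $u_3$ thus has no direct term in $r$, and reads
$$\sigma^3r_3=P_0\zeta+Q_0\theta+\sum_{j=1}^3(P_jv_j+Q_jy_j).$$
We compare coefficients of $\sigma$ in the response to each reference.

- In response to $r_3$, write $u_4=W(\sigma)r_3$. The matrix $W(0)$ is nonsingular because $L$ must be injective. Since $\zeta$ and $y_3$ are $O(\sigma^4)$, we get $P_1=P_2=0$ and $P_3W(0)=I$.
- In response to $r_1$, we have $v_3=O(\sigma^3)$ and $\zeta=\sigma^2E_0+O(\sigma^3)$. Hence $P_0E_0=0$, so $-P_3^{-1}P_0=FC_0$ for some $F$.
- In response to $r_2$, both $v_3$ and $\zeta$ are $O(\sigma^3)$. Hence $Q_0=Q_2=0$, and $v_3=FC_0\zeta$ in this response.

The transfer matrix from $r_2$ to $\zeta$ is therefore $z^{-2}(zI-A_0-B_0FC_0)^{-1}$. Its poles are closed-loop eigenvalues, so $A_0+B_0FC_0$ is Schur. ∎

Let $\mathcal A$ be a real linear space, given by a basis, of polynomial rows $(f_1,\dots,f_k)$ with degree bounds $\deg f_j\le n_j$, where $n_j\ge1$. Call $\mathcal A$ *Hurwitz* if it contains $k$ rows whose determinant is Hurwitz of degree $\sum_jn_j$. This is a polynomial form of static output feedback stabilization. Hardness of that problem with two inputs is treated in [17]. We prove the form needed here and claim no priority for it.

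**Lemma 7.** Deciding whether $\mathcal A$ is Hurwitz is NP-hard for $k=1$ and $\exists\mathbb R$-hard for $k=2$.

*Proof.* With one output, the characteristic polynomial of $A+BFC$ is affine in $F$. Taking the span of these polynomials proves the case $k=1$.

For $k=2$, let $\chi$ be an alternating sign map on the indices $0,\dots,\nu$, with $\nu\ge3$. In a realization, the other points can be ordered by angle around a vertex of the convex hull. So we may assume $\chi(0,i,j)=1$ for $1\le i<j$. Such a labeling is found by trying each index as $0$, and if none exists, $\chi$ is not realizable.

We claim that $\chi$ is realizable if and only if there exist $\gamma,\pi_1,\dots,\pi_\nu\in\mathbb R^2$ with
$$\chi(i,j,l)\,[\pi_j-\pi_i,\pi_l-\pi_i]\,[\gamma,\pi_j-\pi_i]>0\tag{14}$$
for all distinct $i,j,l\ge1$ with $i<j$.

Given a realization, move point $0$ to the origin. The other points lie in an open half-plane, so after a rotation they are $(\alpha_i,\beta_i)$ with $\alpha_i>0$. The points $(-1/\alpha_i,\beta_i/\alpha_i)$ have the same orientations and increasing second coordinates. They satisfy (14) with $\gamma=(1,0)$.

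Conversely, assume (14). The product of its first two factors is symmetric in $i,j,l$, and it has the sign of the third factor for each pair in the triple. Hence all these signs coincide. After a reflection they are positive. Adding $\pi_0=-\tau\gamma$ with $\tau$ large realizes $\chi$, which proves the claim.

Number the inequalities (14) by $c=1,\dots,M$, and put
$$e_0(\lambda)=\prod_{c=1}^M(\lambda+c),\qquad e(\lambda)=\prod_{c=1}^{2M}(\lambda+c).$$
Let $\mathcal A$ consist of the rows $\big(\gamma e(s^2)+sf(s^2),\ g(s^2)\big)$ with $\gamma\in\mathbb R$, $\deg f<2M$ and $\deg g\le M$, for which there are real numbers $\pi_i$ such that
$$g(-c)=\pi_j-\pi_i,\qquad f(-c)=-\chi(i,j,l)\,e'(-c)\,(\pi_l-\pi_i)\tag{15}$$
whenever $c$ numbers $(i,j,l)$. The degree bounds are $(4M,2M)$. For two such rows, $\gamma,f,g,\pi_i$ become $\mathbb R^2$-valued. The determinant is $\phi_0(s^2)+s\phi_1(s^2)$, where
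$$\phi_0=e\,[\gamma,g],\qquad\phi_1=[f,g].$$
By (15), inequality $c$ of (14) says exactly that $\phi_1(-c)\phi_0'(-c)>0$. So if $\mathcal A$ is Hurwitz, Lemma 3 gives (14).

Now assume (14), in coordinates where $\gamma=(1,0)$. Let $\bar f,\bar g$ be the interpolants of (15) of degree less than $M$. Put $g_2=\bar g_2+\tau e_0$. For large $\tau$, its roots are real, simple and close to $-1,\dots,-M$. They differ from these numbers by (14). Thus $\phi_0=eg_2$ has $3M$ simple negative roots. Choose $\tau'$ so that $g_1=\bar g_1+\tau'e_0$ is coprime to $g_2$.

Let $\phi_1$, of degree less than $3M$, equal $[\bar f,g]$ at $-1,\dots,-M$ and $\phi_0'$ at the other roots of $\phi_0$. The polynomial $(\phi_1-[\bar f,g])/e_0$ has degree less than $2M$. By coprimeness, it equals $[h,g]$ for some $h$ of degree less than $M$. Then $f=\bar f+e_0h$ satisfies (15) and $[f,g]=\phi_1$. By Lemma 3, $\mathcal A$ is Hurwitz. ∎

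**Theorem 4.** Deciding informativity for output MRC with guaranteed stability is $\exists\mathbb R$-complete. This holds even if the data determine the system, $H_{\rm m}=\operatorname{diag}(z^{-1}I,z^{-2}I,z^{-4}I)$, and $k=2$. With $k=1$ instead, the problem is NP-hard.

*Proof.* Compute a rational $(A,B,C)\in\Sigma$. By Lemma 4 and (11), the gains must satisfy exactly these conditions:

- $(x,Kx+Lr)\in\mathcal D$ for all $x$ and $r$;
- the first $n+n_{\rm m}$ Markov parameters in (3) agree;
- $P-(A+BK)P(A+BK)^\top=I$ for some $P=QQ^\top$.

With auxiliary variables for the matrix powers, this is a polynomial system of polynomial size. So the problem is in $\exists\mathbb R$.

For hardness, take $\mathcal A$ from Lemma 7 and replace each $f_j(s)$ by $(z+1)^{n_j}f_j\big(\frac{z-1}{z+1}\big)$. Hurwitz determinants of full degree correspond to Schur determinants of full degree. Full degree means that the coefficients of the $z^{n_j}$ form a nonsingular matrix, which row operations normalize to $I$. If no $k$ rows allow this, the instance is negative.

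Otherwise, the normalized matrices are
$$\operatorname{diag}(z^{n_j})-(F_0+FC_0)\Psi(z),\qquad \Psi=\operatorname{diag}\big((1,z,\dots,z^{n_j-1})^\top\big),$$
where $F_0,C_0$ are computed by linear algebra and $F$ is arbitrary. The determinant is the characteristic polynomial of $A_1+B_0(F_0+FC_0)$, where $(A_1,B_0)$ consists of delay lines of lengths $n_j$. Apply Lemma 6 with $A_0=A_1+B_0F_0$, and generate data as in Section IV. ∎

**Remark 1.** For $k=2$, matching alone takes randomized polynomial time by Corollary 1. The difficulty in Theorem 4 therefore comes from stability. Unless $\mathrm{NP}=\exists\mathbb R$, rational gains of polynomial bit length need not exist.

## VI. Reference Models with Equal Delays

Let $H_{\rm m}=D(z)^{-1}$, where $D$ is a $p\times p$ polynomial matrix of degree $\delta\ge1$ with nonsingular leading coefficient. Examples are $z^{-\delta}I$ and $(zI-A_{\rm m})^{-1}B_{\rm m}$ with $B_{\rm m}$ nonsingular. Put $e(t)=y_{\rm m}(t+\delta)$. We may take $\xi=(y_{\rm m}(t),\dots,y_{\rm m}(t+\delta-1))$, so the model state consists of the cells $\sigma^\delta e,\dots,\sigma e$. Given $\xi$, the signals $e$ and $r$ determine each other.

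Suppose $r(0)$ takes every value on matched loops. After feedback, (7) then has input $(e,w')$ and state $(\xi,\zeta)$. Subtracting multiples of $\sigma e,\dots,\sigma^\delta e$ from $\zeta$ successively removes $e,\dots,\sigma^{\delta-1}e$ from its equation. This leaves
$$\zeta^+=A'\zeta+B'w'+My.\tag{16}$$
Let $\mathcal X_s$ be the subspace of values $x(s)$ of matched loops.

**Theorem 5.** For $H_{\rm m}=D(z)^{-1}$ as above, the data are informative for output MRC if and only if $r(0)$ takes every value on matched loops and
$$\dim\mathcal X_s\ge ps,\qquad s=1,\dots,\delta.\tag{17}$$
They are informative with guaranteed stability if and only if, in addition, (11) is solvable and $(A',B')$ is stabilizable. All conditions can be checked in polynomial time.

For a known system and without stability, this is a problem of assigning the structure at infinity. The inequalities (18) below are then those of Loiseau [11].

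*Proof.* (Sufficiency): Bring $(A',B')$ into the form of Lemma 1, with lines of lengths $\ell_j$, cells $\zeta_{j,s}$ and inputs $\zeta_{j,0}=w'_j$. From rest, $y(t)=0$ for $t<\delta$. So the states of (7) reachable in $s\le\delta$ steps form a space of dimension $ps+\sum_j\min(\ell_j,s)$.

Let $\mathcal Z=\{\xi\mid(0,\xi)\in\Omega\}$, and define the shift $S(y_0,\dots,y_{\delta-1})=(0,y_0,\dots,y_{\delta-2})$. For $\xi\in\mathcal Z$ we have $y_0=0$. The model can therefore pass through $S^\delta\xi=0,\dots,S\xi,\xi$ with zero output while (1) stays at rest. Hence $S\mathcal Z\subseteq\mathcal Z$, and $(0,\xi)$ is reachable in $s$ steps exactly when $S^s\xi=0$. If $c_j$ are the Jordan block sizes of $S|_{\mathcal Z}$, then (17) reads
$$\sum_j\min(c_j,s)\le\sum_j\min(\ell_j,s).\tag{18}$$
Since $c_j\le\delta$, this holds for all $s\ge1$. The case $s=1$ allows us to pad $c$ with zeros to the length of $\ell$.

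Lower a largest entry of $\ell$ by one, repeatedly, until the sum equals $\sum_jc_j$. Each step preserves (18), so the resulting list $\rho\le\ell$ is majorized by $c$. Up to order, $\rho$ is then obtained from $c$ by unit transfers, each from an entry to one that is smaller by at least two [26, Ch. 5].

Call a list $(\rho_j)$ with entries at most $\delta$ *good* if there are polynomial rows $g_j(\sigma)$, of degree at most $\delta-\rho_j$, such that the forms $\sigma^sg_je$ with $1\le s\le\rho_j$ are a basis of $\mathcal Z^*$. The list $c$ is good. Indeed, the components of $\sigma e$ generate $\mathcal Z^*$ under $S^*$. So constant rows $g_j$ make $\sigma g_je$ agree with the generators of a Jordan basis modulo $S^*\mathcal Z^*$, and the resulting change of basis is triangular.

A transfer preserves goodness. Suppose $\rho_1\ge\rho_2+2$, and put $\theta=\rho_1-\rho_2-1$. Write $g_2=g'+\sigma^\theta g''$ with $\deg g'\le\delta-\rho_2-1$ and $\deg g''\le\delta-\rho_1+1$. For the new lengths $\rho_1-1$ and $\rho_2+1$, take
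$$\tilde g_1=g_1-\varepsilon g'',\qquad \tilde g_2=\sigma^\theta g_1+\varepsilon g'.$$
Since $\tilde g_2-\sigma^\theta\tilde g_1=\varepsilon g_2$, the new span contains $\sigma^sg_2e$ for $1\le s\le\rho_2$. As $\varepsilon\to0$, the forms $\sigma^s\tilde g_1e$ and $\sigma^{\rho_2+1}\tilde g_2e$ tend to $\sigma g_1e,\dots,\sigma^{\rho_1}g_1e$. So the new list is good for small $\varepsilon\ne0$. Hence $\rho$ is good.

With the corresponding rows $g_j$, define
$$h_{j,s}(t)=(\sigma^sg_je)(t)+\varepsilon\,\zeta_{j,\rho_j}(t+\rho_j-s),\qquad0\le s\le\rho_j.$$
By (16) and $\rho_j\le\delta$, the last signal is $\zeta_{j,s}(t)$ plus a form in $\xi(t)$. So (i) and (iii) of Lemma 5 hold for $\varepsilon\ne0$, and (ii) holds for small $\varepsilon$. This proves informativity.

Under $h_{j,0}=0$, the input $w'$ depends only on $\xi$ and $r$. If $(A',B')$ is stabilizable, then $A'$ is Schur in the chosen form. The closed loop is then Schur on its reachable subspace, and (12) and Theorem 3 give guaranteed stability.

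(Necessity): Finite closed-loop trajectories from rest are initial segments of matched loops. On them $r(0)$ is arbitrary, $\xi(s)$ ranges over a space of dimension $ps$, and $x(s)$ determines $\xi(s)$ by observability. This gives (17).

With guaranteed stability, (11) is solvable. Suppose $\eta A'=\lambda\eta$ and $\eta B'=0$, with $\eta\ne0$ and $|\lambda|\ge1$. By (16), the $z$-transforms of every matched loop satisfy $\eta M\hat y(\lambda)=0$. By Theorem 3, the vectors $\hat r(\lambda)=D(\lambda)\hat y(\lambda)$ span $\mathbb C^p$. Hence $\eta M=0$, contradicting the controllability of (7).

Finally, all conditions are rank or stabilizability tests on matrices computed in polynomial time. ∎

## VII. Numerical Examples

**Example 1.** Let $H_{\rm m}=z^{-2}$, and consider the data
$$X_-=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\quad X_+=\begin{bmatrix}0&1&1\\1&1&0\end{bmatrix},\quad U_-=\begin{bmatrix}-2&1&-1\\0&0&-2\end{bmatrix},\quad Y_-=\begin{bmatrix}1&0&1\end{bmatrix}.$$
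Since $T=3<n+m$, they do not identify the system. Nevertheless, (4)–(6) hold with $d=(2)$, $R=[1\ 0\ 0]$ and
$$V=\frac12\begin{bmatrix}1&-1&1\\1&1&-1\\-1&1&1\end{bmatrix},\qquad K=\begin{bmatrix}-2&1\\-1&-1\end{bmatrix},\qquad L=\begin{bmatrix}0\\1\end{bmatrix}.$$
Every consistent system has the stable closed loop $x_2^+=r$, $x_1^+=x_2$, $y=x_1$.

**Example 2.** Let $y_i^+=u_i$ for $i=1,2$, with one spare line $v_1^+=u_3$, $v_2^+=v_1$. Take $H_{\rm m}=\operatorname{diag}\big((a_iz-1)/z^2\big)$ with real $a_1,a_2>1$. If $a_1\ne a_2$, set $u_3=r_1+r_2$. The required inputs $u_i=a_ir_i-\sigma r_i$ are then generated by static feedback, because
$$\sigma r_1=\frac{y_1+y_2+v_2-a_2v_1}{a_1-a_2},\qquad\sigma r_2=v_1-\sigma r_1.$$
If $a_1=a_2$, the argument for (10) shows that matching is impossible. The set of matchable models therefore need not be closed, and Theorem 2 does not by itself imply that approximate matching is hard.

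## VIII. Conclusions

We have characterized the noise-free data from which a static state feedback can be designed to match a transfer matrix exactly. The decision problem is NP-complete, and it is $\exists\mathbb R$-complete with guaranteed stability. Both lower bounds hold for known systems, so more data cannot remove them. For square models without finite zeros and with a uniform delay, as in Theorem 5, both problems have polynomial-time tests.

Approximate output matching from noisy data is not treated here. We also leave open the complexity of matching unequal pure delays without stability, and whether the stable problem with one redundant input lies in NP.

## References

[1] V. Breschi, C. De Persis, S. Formentin and P. Tesi, "Direct data-driven model-reference control with Lyapunov stability guarantees," *IEEE CDC*, 2021.

[2] J. Wang, S. Baldi and H. J. van Waarde, "Necessary and sufficient conditions for data-driven model reference control," arXiv:2310.11159, 2023.

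[3] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel, "Data informativity: a new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] J. Wang, S. Baldi and H. J. van Waarde, "Bridging model reference adaptive control and data informativity," arXiv:2502.21091, 2025.

[5] J. Wang, S. Baldi and H. J. van Waarde, "Data-driven robust model reference adaptive control with parameter convergence," arXiv:2606.07911, 2026.

[6] W. A. Wolovich, "The use of state feedback for exact model matching," *SIAM J. Control*, vol. 10, 1972.

[7] S. H. Wang and C. A. Desoer, "The exact model matching of linear multivariable systems," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[8] A. S. Morse, "Structure and design of linear model following systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[9] J. A. Torres-Muñoz, P. Zagalak and M. A. Duarte-Mermoud, "Some remarks on the problem of model matching by state feedback," *Kybernetika*, vol. 41, 2005.

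[10] M. Heymann, "Controllability subspaces and feedback simulation," *SIAM J. Control Optim.*, vol. 14, 1976.

[11] J. J. Loiseau, "Sur la modification de la structure à l'infini par un retour d'état statique," *SIAM J. Control Optim.*, vol. 26, 1988.

[12] V. Kučera, "Stable model matching by non-regular static state feedback," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[13] V. Kučera, "Diagonal decoupling of linear systems by static-state feedback," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[14] D. Vafiadis, "A matrix pencil approach to the Morgan's problem," arXiv:2401.07157, 2024.

[15] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[16] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[17] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

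[18] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

[19] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[20] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[21] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.

[22] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.*, vol. 1346, 1988.

[23] J. Matoušek, "Intersection graphs of segments and $\exists\mathbb R$," arXiv:1406.2636, 2014.

[24] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

[25] J. C. Willems, P. Rapisarda, I. Markovsky and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

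[26] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
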